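# Learning the Maximal Koopman-Invariant Subspace of a Polynomial Dictionary under Unknown Sensor Noise: Self-Calibrating Subspace Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric Subspace Decomposition (SSD) recovers the maximal Koopman-invariant subspace in the span of a dictionary from infinitely many exact snapshots. This paper obtains such a guarantee for polynomial dictionaries when every measured state carries additive noise of unknown distribution. The dynamics is a continuous map of a compact set, subject to a nondegeneracy condition, and the sampling visits every open set with positive frequency. The noise is independent and identically distributed, with mean zero and finite moments up to four times the degree of the dictionary. From $N$ triples of consecutive snapshots, a linear-algebraic algorithm almost surely finds the exact dimension for all large $N$. It estimates the subspace and its linear model at the optimal rate $N^{-1/2}$. For independent triples, a second estimator attains this rate uniformly over compact classes of models on which the dimension is constant. We construct such a class on which no estimator based on snapshot pairs beats $N^{-1/4}$. Finally, we give a smooth nonpolynomial dictionary for which no polynomial rate is possible.

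## I. Introduction

On a finite-dimensional Koopman-invariant subspace, a nonlinear system has a linear model that is exact at every horizon. Finding such a subspace means finding exact linear relations between the values of a dictionary at consecutive states. Sensor noise destroys these relations. More data does not by itself restore them, because a nonlinear dictionary turns centered noise into a bias that depends on the noise distribution. This paper shows that, for polynomial dictionaries, the relations being sought can be used to measure and remove that bias.

*Literature Review:* Extended Dynamic Mode Decomposition (EDMD) [2] fits a linear model on the span of a dictionary. Haseli and Cortés introduced SSD and proved that, under dense noise-free sampling, its limiting output is the maximal invariant subspace in that span [1, Theorem V.8]. They left noise-resilient identification open. Later works prune the dictionary to approximate invariance [3], [4], measure invariance by principal angles [5], or give finite-sample guarantees for detection by PageRank [6]. The work [7] proves convergence of a chain of subspaces ending at the invariant core, for noiseless samples.

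Bias corrections for (E)DMD include [8], [9]. Closest to this paper is the work of Wanner and Mezić [10], who use a delayed snapshot as an instrumental variable. They assume that the means of the noisy observables already span an invariant subspace. With noise on the state, these means are unknown functions, so invariance would still not give the eigenfunctions as functions of the state.

In statistics, polynomial regressions with mismeasured regressors can be estimated at rate $N^{-1/2}$ from repeated measurements, instruments, or covariates [11], [12]. There the response is an explicit polynomial of the regressors. Here the dynamics is nonparametric, the relations are implicit, and their number is unknown. Implicit polynomial relations are estimated in [13], with known noise covariance. Gassiat, Le Corff, and Lehéricy [14] identify the law of a signal with two dependent components under unknown noise, with logarithmic rates for its density. We know of no earlier result that recovers the maximal invariant subspace at a parametric rate under state noise of unknown law.

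*Statement of Contributions:* Our main result, Theorem V.2, removes the requirement of exact data from [1, Theorem V.8] for polynomial dictionaries, under the noise, sampling, and nondegeneracy assumptions of Section III. It gives the exact dimension eventually and the rate $N^{-1/2}$. The key step is a closed-form calibration of the noise on precisely those polynomials that take part in a Koopman relation.

We then determine how many consecutive snapshots a uniform $N^{-1/2}$ rate requires. Three suffice on every compact class with constant invariant dimension, and two do not (Theorems VI.2 and VI.3). Lastly, we show that the rate is optimal, that polynomial dictionaries cannot be replaced by smooth ones, and that positive frequency cannot be replaced by density.

The delayed instrument is taken from [10], and the pruning loop is a version of SSD. The deformed product in Lemma IV.1 belongs to the calculus of Wick polynomials [15], and its inversion is in the spirit of Kotlarski's lemma [16]. The lower bounds use Le Cam's two-point method [17]. The one for pairs is an approximate, compactly supported analogue of the Gaussian ambiguity studied by Reiersøl [18].

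## II. Preliminaries

We write $\mathcal P_k$ for the real polynomials on $\mathbb R^n$ of degree at most $k$, and $(p\otimes q)(x,y)=p(x)q(y)$. Polynomials are identified with their coefficient vectors. Norms are Euclidean or induced. For a linear map $A$ with finite-dimensional domain, $\operatorname{null}(A)=I-A^\dagger A$ is the orthogonal projector onto its kernel. The imaginary unit is $j$.

### A. Koopman Operator

Let $\mathcal M\subset\mathbb R^n$ be compact and $T:\mathcal M\to\mathcal M$ continuous. The Koopman operator sends $f$ to $f\circ T$. A space of functions is *invariant* if the operator maps it into itself.

Let $D=[d_1,\dots,d_{N_d}]$ be a dictionary of real functions, linearly independent on $\mathcal M$. The maximal invariant subspace in its span is $\{Dv:v\in\mathcal C\}$ for a subspace $\mathcal C\subseteq\mathbb R^{N_d}$. Let $P$ be the orthogonal projector onto $\mathcal C$. There is a unique matrix $K$ with
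$$K=PKP,\qquad (D\circ T)P=DK\quad\text{on }\mathcal M .$$
The eigenfunctions in the complex span of $D$ correspond to the eigenvectors of $K$ in the complexification of $\mathcal C$.

### B. Symmetric Subspace Decomposition

SSD takes exact pairs $(x_i,T(x_i))$ and prunes the dictionary until its values before and after the step span the same space. Suppose that $D$ is continuous, the two data matrices eventually have full column rank, and the samples satisfy an almost sure density condition. Then the output converges to $\mathcal C$ with probability 1 [1, Theorem V.8].

## III. Problem Statement

Unless stated otherwise, $D$ consists of linearly independent elements of $\mathcal P_k$, with $k\ge1$. We observe *bursts* of three snapshots,
$$z_{i,t}=T^t(x_i)+\xi_{i,t},\qquad t=0,1,2,\quad i=1,\dots,N .$$
The goal is to find $\dim\mathcal C$, $P$, and $K$ without knowing $\mathcal M$, $T$, or the noise law.

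**Assumption III.1** *(Noise):* The noise is independent of $(x_i)$. Within each burst, the three noise vectors are independent with a common law $\nu$, which has mean zero and a finite moment of order $4k$. Bursts whose indices are congruent modulo 3 have mutually independent noise. □

**Assumption III.2** *(Sampling with Positive Frequency):* Let $\mu_N$ be the empirical measure of $x_1,\dots,x_N$. Almost surely, $\liminf_N\mu_N(O)>0$ for every nonempty relatively open $O\subseteq\mathcal M$. □

**Assumption III.3** *(Nondegeneracy):* No nonzero element of $\mathcal P_{2k}$ vanishes on $T^2(\mathcal M)$. □

These assumptions cover independent bursts started from a law with support $\mathcal M$. They also cover overlapping windows of one noisy trajectory that is generic for an ergodic measure with support $\mathcal M$. The noise may be large, asymmetric, or discrete, and its coordinates may be dependent. A nonzero mean could not be distinguished from a translation of the state. Assumption III.3 strengthens the full-rank condition of [1], and holds whenever $T^2(\mathcal M)$ has an interior point.

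## IV. Measurement Noise and Koopman Relations

### A. Action of the Noise on Polynomials

Define $(Sp)(x)=\mathbb E\,p(x+\xi)$ for $\xi\sim\nu$. By Taylor's formula, $S=m(\partial)$ on $\mathcal P_{2k}$, where
$$m(r)=\sum_{|\alpha|\le 2k}\mathbb E[\xi^\alpha]\,r^\alpha/\alpha! .$$
Since $S-I$ lowers degrees, $S$ is invertible on $\mathcal P_k$ and on $\mathcal P_{2k}$.

Let $\mathcal G$ be the affine space of polynomials $\Theta(r,s)=1+\sum\Theta_{\alpha\beta}r^\alpha s^\beta$, with the sum over $1\le|\alpha|,|\beta|\le k$. Each $\Theta\in\mathcal G$ defines a deformed product
$$\Theta[p,h]=ph+\sum\Theta_{\alpha\beta}\,\partial^\alpha p\,\partial^\beta h,\qquad p,h\in\mathcal P_k .$$
Let $\Gamma\in\mathcal G$ be the formal series $m(r)m(s)/m(r+s)$, with the terms of degree above $k$ in $r$ or in $s$ removed.

**Lemma IV.1** *(Products under Noise):* For $p,h\in\mathcal P_k$, we have $S(\Gamma[p,h])=(Sp)(Sh)$.

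*Proof:* Differentiating $F(x,x)$ amounts to applying $\partial_x+\partial_y$ to $F$ and setting $y=x$. Hence the left side is the restriction to $y=x$ of $m(\partial_x+\partial_y)\Gamma(\partial_x,\partial_y)(p\otimes h)$. The removed terms annihilate $p\otimes h$, so this polynomial equals $m(\partial_x)m(\partial_y)(p\otimes h)$. ∎

The data will reveal $\Gamma[p,\cdot]$ only for certain $p$. We therefore need a formula that determines $Sp$ from this partial information.

Let $B_0=1,B_1=-1/2,\dots$ be the Bernoulli numbers. Let $\Lambda$ be the linear map that replaces each power $\tau^l$ of a scalar variable by $B_l$. Working modulo terms of degree above $k$ in $r$, set
$$m_\Theta(r)=\exp\big(\Lambda\log\Theta(r,\tau r)\big),\qquad S_\Theta=m_\Theta(\partial)\big|_{\mathcal P_k}.\tag{1}$$
Both series terminate. As $m_\Theta(0)=1$, the map $S_\Theta$ is invertible, and $S_\Theta^{\pm1}$ are polynomial in the coefficients of $\Theta$.

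**Lemma IV.2** *(Calibration Formula):*

(a) $S_\Gamma=S$ on $\mathcal P_k$.

(b) For each bounded subset of $\mathcal G$ there is $c$ such that, for $\Theta,\Theta'$ in that subset and $p\in\mathcal P_k$,
$$\|S_\Theta p-S_{\Theta'}p\|\le c\max_{|\beta|\le k}\big\|\Theta[p,x^\beta]-\Theta'[p,x^\beta]\big\| .$$

*Proof:* (a) Write $\log m=\sum_{l\ge2}c_l$, with $c_l$ homogeneous of degree $l$. There is no linear term because the noise is centered. Then
$$\log\Gamma(r,\tau r)=\sum_{l=2}^k\big(1+\tau^l-(1+\tau)^l\big)c_l(r).$$
For $l\ge2$ we have $\sum_{i=0}^l\binom li B_i=B_l$. Thus $\Lambda$ sends each coefficient to 1, and $m_\Gamma=m$ up to degree $k$.

(b) Write $\Theta-\Theta'=\sum_\beta\delta_\beta(r)s^\beta$. Then $\Theta(r,\tau r)-\Theta'(r,\tau r)=\sum_\beta\tau^{|\beta|}r^\beta\delta_\beta(r)$. For any polynomial $F$, the difference $F(X)-F(Y)$ is a polynomial multiple of $X-Y$. Moreover, $\Lambda$ commutes with multiplication by $\delta_\beta(r)$. Applying these facts to the two terminating series in (1) gives
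$$m_\Theta-m_{\Theta'}=\sum_\beta a_\beta(r)\delta_\beta(r),$$
where the coefficients of $a_\beta$ are polynomial in $(\Theta,\Theta')$. It remains to bound $\delta_\beta(\partial)p$. This follows by induction on $|\beta|$ from
$$\Theta[p,x^\beta]-\Theta'[p,x^\beta]=\beta!\,\delta_\beta(\partial)p+\sum_{\gamma\le\beta,\ \gamma\ne\beta}\big(\delta_\gamma(\partial)p\big)\,\partial^\gamma x^\beta .\qquad∎$$

### B. Calibration from Three Snapshots

Let $\mathcal W$ be the polynomials on $\mathbb R^n\times\mathbb R^n$ of degree at most $2k$. Our statistics are the linear maps on $\mathcal W$ given by
$$(\hat H_Nw)(s)=\frac1N\sum_{i=1}^Ne^{js^Tz_{i,0}}\,w(z_{i,1},z_{i,2}),\qquad \hat J_Nw=\frac1N\sum_{i=1}^Nw(z_{i,0},z_{i,1}).$$
The first takes values in the complex $L^2$ space of the standard Gaussian measure in $s$, regarded as a real Hilbert space.

Let $\bar w=(S\otimes S)w$, and let $\varphi_\nu$ be the characteristic function of $\nu$. For a probability measure $\mu$ on $\mathcal M$, put
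$$(H_\mu w)(s)=\varphi_\nu(s)\int e^{js^Tx}\,\bar w(Tx,T^2x)\,d\mu,\qquad J_\mu w=\int\bar w(x,Tx)\,d\mu .$$
Given the states, the means of $\hat H_N$ and $\hat J_N$ are $H_{\mu_N}$ and $J_{\mu_N}$. By dominated convergence, $H_\mu$ and $J_\mu$ are continuous under weak convergence of $\mu$. The kernel of $H_\mu$ always contains
$$\mathcal N=\{w\in\mathcal W:\ \bar w(y,Ty)=0\text{ for all }y\in T(\mathcal M)\}.$$
Call $\mu$ *informative* if $\ker H_\mu=\mathcal N$ and $\int e^2d\mu>0$ for every nonzero function on $\mathcal M$ of the form $e=f\circ T-g$ with $f,g\in\mathcal P_k$.

**Lemma IV.3** *(Informative Measures):* If $\mu$ has support $\mathcal M$, then $\mu$ and all probability measures on $\mathcal M$ weakly close enough to it are informative.

*Proof:* Let $H_\mu w=0$. Since $\varphi_\nu\ne0$ near the origin, the Fourier transform of the signed measure $\bar w(Tx,T^2x)\,d\mu$ vanishes there. This measure has compact support, so its transform is analytic and vanishes everywhere. The continuous function $\bar w(Tx,T^2x)$ is therefore zero on $\mathcal M$, that is, $w\in\mathcal N$. The positivity condition follows from continuity and full support.

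Injectivity on $\mathcal N^\perp$ and positive definiteness on a fixed finite-dimensional space are open conditions, which gives the claim for nearby measures. ∎

For $p,q,h\in\mathcal P_k$, define $e_{p,q}=(Sp)\circ T-Sq$ and
$$w^+_\Theta(p,q,h)=1\otimes\Theta[p,h]-q\otimes h,\qquad w^-_\Theta(p,q,h)=h\otimes p-\Theta[q,h]\otimes1 .$$
Note that $w_\Theta^+(p,q,1)=1\otimes p-q\otimes1$ for every $\Theta$. Lemma IV.1 gives
$$\overline{w^+_\Gamma}(x,Tx)=e_{p,q}(x)\,(Sh)(Tx),\qquad \overline{w^-_\Gamma}(x,Tx)=e_{p,q}(x)\,(Sh)(x).\tag{2}$$
Let $\mathcal R=\{(p,q):e_{p,q}=0\text{ on }T(\mathcal M)\}$, and let $\mathcal A$ be the space of first components of $\mathcal R$.

**Theorem IV.4** *(Koopman Relations Calibrate the Noise):* Suppose Assumptions III.1 and III.3 hold and $\mu$ is informative. Then:

(a) $\mathcal R$ is the kernel of $(p,q)\mapsto H_\mu(1\otimes p-q\otimes1)$, and $H_\mu$ is injective on $1\otimes\mathcal P_{2k}$.

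(b) An element $\Theta\in\mathcal G$ solves the linear system
$$H_\mu w^+_\Theta(p,q,h)=0\quad\text{for all }(p,q)\in\mathcal R,\ h\in\mathcal P_k\tag{3}$$
if and only if $\Theta[p,\cdot]=\Gamma[p,\cdot]$ for all $p\in\mathcal A$. Every solution satisfies $S_\Theta=S$ on $\mathcal A$.

(c) Let $\Theta$ solve (3) and let $p,q\in\mathcal A$. Then $e_{p,q}=0$ on all of $\mathcal M$ if and only if $J_\mu w^\pm_\Theta(p,q,h)=0$ for both signs and all $h\in\mathcal P_k$.

*Proof:* (a) Both claims use $\ker H_\mu=\mathcal N$. The first is then the definition of $\mathcal R$. For the second, $1\otimes g\in\mathcal N$ means that $Sg$ vanishes on $T^2(\mathcal M)$, which forces $g=0$.

(b) By (2), $\Gamma$ solves (3). Hence $\Theta$ does so exactly when $H_\mu$ annihilates $1\otimes(\Theta[p,h]-\Gamma[p,h])$ for all $p\in\mathcal A$ and all $h$. Part (a) gives the equivalence, and Lemma IV.2 gives the last claim.

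(c) By (b), we may replace $\Theta$ with $\Gamma$. The equations then follow from $e_{p,q}=0$ by (2). Conversely, (2) gives
$$J_\mu w^+_\Gamma(p,q,p)-J_\mu w^-_\Gamma(p,q,q)=\int e_{p,q}^2\,d\mu ,$$
and $\mu$ is informative. ∎

The idea behind (3) is that $q(z_{i,1})$ and $p(z_{i,2})$ are independent unbiased measurements of the same number. Multiplying each by $h(z_{i,2})$ and comparing exposes the noise in $z_{i,2}$. The first snapshot serves as the instrument.

**Example IV.5** *(A Quadratic Eigenfunction):* Suppose $x_1x_2$ is an eigenfunction and the noise has covariance $\Sigma$. The instrument alone yields the biased polynomial $p=x_1x_2-\Sigma_{12}$. System (3) also yields
$$\Gamma[p,x_1]-x_1p=-\Sigma_{12}x_1-\Sigma_{11}x_2-\mathbb E[\xi_1^2\xi_2],$$
from which the bias can be read off. □

## V. Identification of Koopman-Invariant Subspaces via Self-Calibrating SSD

Algorithm 1 combines Theorem IV.4 with a pruning loop. Before each use of $\operatorname{null}$ or $\dagger$, it sets to zero the singular values that do not exceed a threshold $\sigma$. The polynomial $h$ ranges over the monomials in $\mathcal P_k$.

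**Algorithm 1: Self-Calibrating SSD.** *Inputs:* $H$, $J$, $\sigma$.

1. $\Pi\leftarrow\operatorname{null}\big((p,q)\mapsto H(1\otimes p-q\otimes1)\big)$. Let $\Pi_1$ be the block of rows corresponding to $p$.
2. Write the equations $Hw^+_\Theta(p,q,h)=0$, with $(p,q)$ ranging over the columns of $\Pi$, as $F\cdot(\Theta_{\alpha\beta})=b$. Set $(\Theta_{\alpha\beta})\leftarrow F^\dagger b$.
3. Compute $S_\Theta$ from (1).
4. For $v,u\in\mathbb R^{N_d}$, put $p=S_\Theta^{-1}Dv$ and $q=S_\Theta^{-1}Du$. Let $E(v,u)$ list $\operatorname{null}(\Pi_1^T)p$, $\operatorname{null}(\Pi_1^T)q$, and all $Jw^\pm_\Theta(p,q,h)$. Set $[Q_1,Q_2]\leftarrow I-\operatorname{null}(E)$, with $N_d$ columns in each block.
5. Set $\hat P\leftarrow I$ and repeat $N_d$ times:
$$\hat P\leftarrow\operatorname{null}\begin{bmatrix}I-\hat P\\ \operatorname{null}\big((Q_2\hat P)^T\big)Q_1\end{bmatrix}.$$
6. Return $\hat P$ and $\hat K=-(Q_2\hat P)^\dagger Q_1\hat P$.

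### A. Correctness for Exact Moments

**Theorem V.1** *(Output for Exact Moments):* Suppose Assumptions III.1 and III.3 hold and $\mu$ is informative. With inputs $(H_\mu,J_\mu,0)$, Algorithm 1 returns $(P,K)$. The results of Steps 1–6, and the ranks of all maps passed to $\operatorname{null}$ or $\dagger$, do not depend on $\mu$.

*Proof:* By Theorem IV.4, $\Pi$ projects onto $\mathcal R$. The solution set in Step 2 is nonempty and independent of $\mu$. The range of $\Pi_1$ is $\mathcal A$, on which $S_\Theta=S$. Theorem IV.4(c) therefore gives
$$\ker E=\{(v,u):\ Dv,Du\in S\mathcal A,\ (Dv)\circ T=Du\text{ on }\mathcal M\}.$$
None of these objects depends on $\mu$, and the remaining steps use only $Q_1$ and $Q_2$. This proves the second claim.

If $v\in\mathcal C$, then $(S^{-1}Dv,S^{-1}DKv)\in\mathcal R$, so $Dv\in S\mathcal A$. The same applies to $Kv\in\mathcal C$, whence $(v,Kv)\in\ker E$. Step 5 computes the projectors onto $\mathcal C_0=\mathbb R^{N_d}$ and
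$$\mathcal C_{l+1}=\{v\in\mathcal C_l:\ (v,u)\in\ker E\text{ for some }u\in\mathcal C_l\}.$$
By induction these spaces contain $\mathcal C$. They are stationary from $l=N_d$ on, and the stationary space defines an invariant subspace. Hence $\mathcal C_{N_d}=\mathcal C$.

Finally, for $v\in\mathcal C$, the equation $Q_2Pu=-Q_1v$ is solvable. Its minimum-norm solution $\hat Kv$ lies in $\mathcal C$. Thus $(v,\hat Kv)\in\ker E$ and $\hat Kv=Kv$. Both matrices vanish on $\mathcal C^\perp$. ∎

### B. Convergence Analysis for Noisy Data

**Theorem V.2** *(Identification of the Maximal Koopman-Invariant Subspace under Unknown Noise):* Let $D\subset\mathcal P_k$ and suppose Assumptions III.1–III.3 hold. Let $(\hat P_N,\hat K_N)$ be the output of Algorithm 1 with inputs $(\hat H_N,\hat J_N,N^{-1/4})$, and let
$$\mathcal E_N=\|\hat P_N-P\|+\|\hat K_N-K\| .$$
Then:

(a) almost surely, $\operatorname{rank}\hat P_N=\dim\mathcal C$ for all large $N$;

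(b) $\sqrt N\,\mathcal E_N$ is bounded in probability, and $\mathcal E_N=o(N^{-1/2}\log N)$ almost surely;

(c) if the noise is zero, then almost surely $\mathcal E_N=0$ for all large $N$.

*Proof:* Put $\varepsilon_N=\|\hat H_N-H_{\mu_N}\|+\|\hat J_N-J_{\mu_N}\|$. By Lemma A.2, $\mathbb E\varepsilon_N^2=O(1/N)$ and $\varepsilon_N=o(N^{-1/2}\log N)$ almost surely. Without noise, $\varepsilon_N=0$. It thus suffices to show that, almost surely, there is $c<\infty$ such that for all large $N$ the rank is correct and $\mathcal E_N\le c\,\varepsilon_N$.

Fix an outcome for which Assumption III.2 and the bound on $\varepsilon_N$ hold, and suppose there is no such $c$. Choose $N_1<N_2<\cdots$ such that at $N_l$ either the rank is wrong or $\mathcal E_{N_l}>l\,\varepsilon_{N_l}$. After passing to a subsequence, $\mu_{N_l}$ converges weakly to some $\mu$. Every closed ball $B$ of positive radius centered in $\mathcal M$ has $\mu(B)\ge\limsup_l\mu_{N_l}(B)>0$. So $\mu$ has support $\mathcal M$. By Lemma IV.3, $\mu$ and eventually $\mu_{N_l}$ are informative.

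Along this subsequence, compare the actual run with the exact run for $\mu_N$. Each array formed by the algorithm is polynomial in the inputs and in earlier results. By Theorem V.1, each map passed to $\operatorname{null}$ or $\dagger$ in the exact run converges to its counterpart for $\mu$ and has the same rank. Since $\varepsilon_N=o(N^{-1/4})$, Lemma A.1 applies to each of these finitely many operations in turn. The two runs eventually make the same rank decisions, and their results differ by $O(\varepsilon_N)$. The exact run returns $(P,K)$, which contradicts the choice of $N_l$. ∎

Simple nonzero eigenvalues of $K$ and their eigenspaces depend smoothly on the matrix. The corresponding Koopman eigenpairs are therefore recovered at the same rates.

**Remark V.3** *(Complexity):* The algorithm needs only inner products of values of $\hat H_N$, and
$$\langle\hat H_Nw,\hat H_Nw'\rangle=\frac1{N^2}\sum_{i,l}e^{-\|z_{i,0}-z_{l,0}\|^2/2}\,w(z_{i,1},z_{i,2})\,w'(z_{l,1},z_{l,2}).$$
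Once these are formed, it performs $O(N_d)$ singular value decompositions. Their sizes are polynomial in $\dim\mathcal P_k$, since $\dim\mathcal W\le(\dim\mathcal P_k)^4$. □

## VI. Three Snapshots versus Two

SSD uses pairs of snapshots, whereas Algorithm 1 uses triples. Here we show that the third snapshot is exactly what a uniform $N^{-1/2}$ rate requires.

A *model* is a tuple $(\mathcal M,T,\mu,\nu)$ satisfying Assumptions III.1 and III.3, where $\mu$ has support $\mathcal M$. Bursts are independent, with $x_i\sim\mu$. We abbreviate $H=H_\mu$ and $J=J_\mu$.

**Definition VI.1** *(Regular Class):* A class of models is *regular* for $D$ if:

(a) the state spaces lie in one ball, and the noise moments of order $4k$ are bounded;

(b) it is compact for weak convergence of $\nu$ and of the law of $(x,Tx,T^2x)$;

(c) $\dim\mathcal C$ is constant on it. □

On such a class, the noise moments of order at most $2k$ are continuous by uniform integrability. Hence $S$, $\Gamma$, $H$, and $J$ are continuous too.

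**Theorem VI.2** *(Three Snapshots Give a Uniform Parametric Rate):* For every regular class there is $c$ such that any two of its models satisfy
$$\|P-P'\|+\|K-K'\|\le c\,\big(\|H-H'\|+\|J-J'\|\big).\tag{4}$$
Consequently, some estimator based on $N$ triples has $\sup\mathbb E\,\mathcal E_N^2=O(1/N)$, the supremum being over the class.

*Proof:* Suppose (4) fails. Then there is a sequence of pairs of models along which $\|H-H'\|+\|J-J'\|=o(\delta)$, where
$$\delta=\|P-P'\|+\|K-K'\|+\|(S-S')S'^{-1}DP'\|>0 .$$
By compactness, we may assume that both models converge within the class. The matrices $K,K'$ are bounded by Lemma A.3. We derive the contradiction $\delta=o(\delta)$.

For a unit vector $v$, set
$$(p,q)=S'^{-1}(DP'v,\ DK'v),\qquad(p_0,q_0)=S^{-1}(DPv,\ DKv).$$
Since $K'=P'K'$, these pairs differ by $O(\delta)$. All estimates below are uniform in $v$ and in bounded $h$.

Let $L_h(\cdot,\cdot)=Hw^+_\Gamma(\cdot,\cdot,h)$. In the limiting unprimed model, $\ker L_1=\mathcal R\subseteq\ker L_h$, so $\|L_ha\|\le c\|L_1a\|$ for all $a\in\mathcal P_k^2$. By continuity, along the sequence,
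$$\|L_ha\|\le c\|L_1a\|+o(1)\|a\| .$$
Take $a=(p-p_0,q-q_0)$. Since $L_h(p_0,q_0)=0$ by (2), we obtain
$$\|L_h(p,q)\|\le c\|L_1(p,q)\|+o(\delta).\tag{5}$$

In the primed model, (2) gives $H'w^+_{\Gamma'}(p,q,h)=0$. Hence $Hw^+_{\Gamma'}(p,q,h)=o(\delta)$. The choice $h=1$ shows $L_1(p,q)=o(\delta)$, so $L_h(p,q)=o(\delta)$ by (5). Subtracting,
$$H\big(1\otimes(\Gamma[p,h]-\Gamma'[p,h])\big)=o(\delta).$$
The limit of $H$ is injective on $1\otimes\mathcal P_{2k}$. Together with Lemma IV.2, this yields
$$\Gamma[p,h]-\Gamma'[p,h]=o(\delta),\qquad(S-S')p=o(\delta).\tag{6}$$
Thus the third term of $\delta$ is $o(\delta)$. Because $K'=P'K'$, (6) also holds with $q$ in place of $p$.

Next, $J'w^\pm_{\Gamma'}(p,q,h)=0$ and (6) imply $Jw^\pm_\Gamma(p,q,h)=o(\delta)$. Moreover, $e_{p,q}=(D\circ T)P'v-DK'v+o(\delta)$ uniformly on $\mathcal M$. Letting $Sh$ run through the dictionary in (2), we get
$$\int[D\circ T,\ D]^T\big((D\circ T)P'-DK'\big)\,d\mu=o(\delta).$$
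By Lemma A.3, the first two terms of $\delta$ are $o(\delta)$. This proves (4).

For the estimator, take the first model in a countable dense subset of the class that minimizes $\|H-\hat H_N\|+\|J-\hat J_N\|$ to within $1/N$. Return its $(P,K)$. The mean squared errors of $\hat H_N$ and $\hat J_N$ are uniformly $O(1/N)$, so the triangle inequality and (4) give the claim. ∎

This estimator uses knowledge of the class, and we do not claim that it is computationally efficient.

For the lower bounds we use the following two-point inequality. If two data laws are within $1/2$ in total variation and $\|P-P'\|\ge2\delta$, then every estimator satisfies
$$\Pr(\|\hat P-P\|\ge\delta)+{\Pr}'(\|\hat P-P'\|\ge\delta)\ge1/2,\tag{7}$$
because the two events cover the sample space. Also, for $|\theta|,|\theta'|\le1$, the projectors onto the lines through $(1,\theta)$ and $(1,\theta')$ are at distance at least $|\theta-\theta'|/2$.

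**Theorem VI.3** *(Two Snapshots Do Not):* Let $\phi(x)=x-x^3/3$ and $D=[\phi(x_1)+\phi(x_2),\ x_1]$. There are a regular class with Gaussian noise and a constant $c>0$ such that every estimator based on the $N$ pairs $(z_{i,0},z_{i,1})$ satisfies
$$\sup\Pr\big(\|\hat P-P\|\ge cN^{-1/4}\big)\ge1/4 ,$$
the supremum being over the class.

*Proof:* We perturb the dynamics and the noise so that their first-order effects on pairs cancel.

*Construction.* For $0<\theta\le10^{-3}$, put $\omega=1-u^2$ and $U=\{u:\omega\ge\theta^{1/3}\}$. For $u\in U$, the equation $\phi(u+\Delta)=\phi(u-\Delta)-\theta(u-\Delta)$ reads
$$\Delta\,(2\omega-\theta-2\Delta^2/3)=-\theta u .$$
On $|\Delta|\le\theta/\omega$, the left side has derivative at least $\omega$ in $\Delta$. Hence there is a unique root $\Delta(u)$ in this interval. The equation and its derivative in $u$ give
$$\Big|\Delta+\frac{\theta u}{2\omega}\Big|\le\frac{\theta^2}{\omega^2},\qquad|\Delta'|\le\frac{5\theta}{\omega^2}\le\frac12 .\tag{8}$$
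For $\theta=0$, take $U=[-1,1]$ and $\Delta=0$. In either case, $g(u-\Delta)=u+\Delta$ defines a homeomorphism $g:I_1\to I_2$ of compact intervals, and $\phi(g(x))=\phi(x)-\theta x$.

Let $\rho$ be the probability density proportional to $\omega^5$ on $[-1,1]$. Draw $u_1,u_2$ independently from $\rho$ conditioned on $U$. Let $\mu$ be the law of $(u_1-\Delta(u_1),\,u_2+\Delta(u_2))$, and set
$$\mathcal M=I_1\times I_2,\qquad T(x_1,x_2)=(g^{-1}(x_2),g(x_1)).$$
The noise is centered Gaussian with covariance $\Sigma_\theta=\operatorname{diag}(1-\theta/10,\ 1+\theta/10)$.

The function $d_1-\theta d_2=\phi(g(x_1))+\phi(x_2)$ is preserved by $T$. The function $d_2\circ T=g^{-1}(x_2)$ is not in the span of $D$, since no nonzero element of that span is independent of $x_1$. Hence $\mathcal C$ is the line through $(1,-\theta)$. Also, $T^2(\mathcal M)=\mathcal M$ has interior, and the model depends continuously on $\theta\in[0,10^{-3}]$. The class is therefore regular.

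*Law of a pair.* The four coordinates of a noisy pair form two independent copies of $(u-\Delta,u+\Delta)$ plus Gaussian noise of covariance $\Sigma_\theta$. Let $f_\theta(z)$ be the density of one copy. Let $\Phi(\theta,x,y)$ be the Gaussian density at $z$ with mean $(x,y)$ and covariance $\Sigma_\theta$. On the relevant parameter range, $\Phi$ and its derivatives of order at most two are $O(e^{-\|z\|^2/3})$.

Put $\psi(u)=(\Phi_y-\Phi_x)(0,u,u)$. The heat equation gives
$$\Phi_\theta(0,u,u)=\tfrac1{20}(\Phi_{yy}-\Phi_{xx})(0,u,u)=\tfrac1{20}\psi'(u).$$
Since $\rho'/\rho=-10u/\omega$, (8) gives $\Delta=\frac\theta{20}\rho'/\rho+O(\theta^2/\omega^2)$. By Taylor's formula,
$$\Phi(\theta,u-\Delta,u+\Delta)-\Phi(0,u,u)=\frac\theta{20}\frac{(\rho\psi)'}{\rho}+O\Big(\frac{\theta^2}{\omega^2}e^{-\|z\|^2/3}\Big).$$
Integrate against $\rho$ over $U$. The first term leaves only boundary values, at which $\rho=O(\theta^{5/3})$. The function $\rho/\omega^2$ is integrable, and the mass of $\rho$ outside $U$ is $O(\theta^2)$. Therefore
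$$|f_\theta(z)-f_0(z)|=O\big(\theta^2e^{-\|z\|^2/3}\big).$$
Since $f_0(z)\ge c_0e^{-3\|z\|^2/5}$ for some $c_0>0$, it follows that $\chi^2(f_\theta\|f_0)=O(\theta^4)$.

For $\theta=4cN^{-1/4}$ with $c$ small, the laws of $2N$ copies have $\chi^2$ divergence at most 1. Their total variation distance is then at most $1/2$, and (7) finishes the proof. ∎

## VII. Limits of Identification from Noisy Data

Here we examine the rate and the hypotheses of Theorem V.2. In all three results, the noise is standard Gaussian and known to the estimator. The bursts are independent and may have any fixed length $L$.

**Proposition VII.1** *(The Rate Is Optimal):* For $D=[x_1,x_2]$, no estimator satisfies $\sqrt N\,\|\hat P-P\|\to0$ in probability for every model.

*Proof:* Sample uniformly on $[-1,1]^2$ and, for $|\theta|\le1/2$, let
$$T_\theta(x)=\big((x_1+\theta x_2)/4-\theta x_2^3,\ x_2^3\big).\tag{9}$$
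This is a continuous injective self-map of the square, so Assumption III.3 holds. The function $x_1+\theta x_2$ is an eigenfunction, while $x_2\circ T_\theta$ is not linear. Hence $\mathcal C$ is the line through $(1,\theta)$.

The first $L$ iterates are Lipschitz in $\theta$, so the Kullback–Leibler divergence between burst laws is $O(|\theta-\theta'|^2)$. By Pinsker's inequality, (7) applies to $\theta$ and $\theta+a/\sqrt N$ for a small fixed $a>0$. Integrating over $\theta\in[0,1/4]$ gives
$$\int_0^{1/2}{\Pr}_\theta\big(\sqrt N\|\hat P-P\|\ge a/4\big)\,d\theta\ge1/16 .$$
By dominated convergence, the integrand cannot tend to zero for every $\theta$. ∎

**Proposition VII.2** *(Smoothness of the Dictionary Gives No Polynomial Rate):* There are a compact $\mathcal M\subset\mathbb R^3$ and a dictionary of two $C^\infty$ functions with the following property. For every estimator, there are a continuous $T$ and a sampling law with support $\mathcal M$ under which $N^a\|\hat P-P\|$ is unbounded in probability for every $a>0$.

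*Proof:* For $l\ge1$, let $h_l=16^{-l^2}$, $\delta_l=h_l^{\sqrt l}$, and $\eta_l=h_l^{l/2}$. Let $Z$ be the set of sums $\zeta=\sum_lh_ln_l$ with digits $n_l\in\{0,\dots,l\}$. Choose a smooth 2-periodic $\chi:\mathbb R\to[0,1]$ that equals 0 on $[0,1/4]$ and 1 on $[1,5/4]$. Define
$$\vartheta(\zeta)=\sum_l\delta_l\,\chi(\zeta/h_l).$$
This function is $C^\infty$, since $\sum_l\delta_lh_l^{-r}<\infty$ for all $r$. The ratio $h_i/h_l$ is an even integer for $i<l$, and $\sum_{i>l}ih_i\le h_l/4$. Hence $\chi(\zeta/h_l)$ is the parity of $n_l$ on $Z$.

Take $\mathcal M=[-1,1]^2\times Z$ and $D=[x_1+\vartheta(\zeta)x_2,\ x_2]$. For $b\in\{0,1\}^{\mathbb N}$, put $\theta_b=\sum_l\delta_lb_l$ and, using (9),
$$T(x,\zeta)=\big(T_{\vartheta(\zeta)-\theta_b}(x),\ \zeta\big).$$
As in the previous proof, $\mathcal C$ is the line through $(1,-\theta_b)$. Sample $x$ uniformly and the digits independently. The digit $n_l$ has parity $b_l$ with probability $1-\eta_l$. Given its parity, it follows the correspondingly conditioned Binomial$(l,1/2)$ law. The resulting law has support $\mathcal M$.

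Let $b,b'$ differ only at $l$. Couple the two models so that they share $x$, the other digits, and the event that $n_l$ has its preferred parity. On that event, $\vartheta(\zeta)-\theta_b$ is the same in both models and does not depend on $n_l$. Only the readings of $\zeta$ can then distinguish them, and the average of these readings is sufficient.

Let $g$ be the $N(0,1/L)$ density. The two conditional densities of the average differ by $2^{1-l}$ times an $l$th finite difference of $g$ with step $h_l$. Their total variation distance is at most
$$h_l^l\,\|g^{(l)}\|_{L^1}\le h_l^l\sqrt{L^l\,l!}\le\eta_l$$
for large $l$. The burst laws are thus within $2\eta_l$, and (7) holds with $N_l=\lfloor1/(4\eta_l)\rfloor$ bursts and $\delta=\delta_l/4$.

Average over independent uniform bits and apply the reverse Fatou lemma. This gives $b$ with
$$\limsup_l{\Pr}_b\big(\|\hat P_{N_l}-P\|\ge\delta_l/4\big)\ge1/4 .$$
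Finally, $\delta_l\ge(8N_l)^{-2/\sqrt l}$ for large $l$, so $N_l^a\delta_l\to\infty$ for every $a>0$. ∎

**Proposition VII.3** *(Dense Sampling Is Not Enough):* If Assumption III.2 is weakened to almost sure density of $(x_i)$, no estimator of $\dim\mathcal C$ converges almost surely for all systems, even for $D=[x]$.

*Proof:* On $\mathcal M=[-1,1]$, the maps $T(x)=x$ and $T(x)=|x|$ have $\dim\mathcal C$ equal to 1 and 0. Draw $x_i$ uniformly from $[-1,1]$ with probability $1/i$, and uniformly from $[0,1]$ otherwise. The samples are almost surely dense by the Borel–Cantelli lemma.

The $i$th burst has law $(1-1/i)Q_0+Q_T/i$, where $Q_0$ is the same for both maps. Both $Q_0$ and $Q_T$ are mixtures of standard Gaussians with bounded means. They are therefore equivalent, and $\chi^2(Q_T\|Q_0)<\infty$. The squared Hellinger distance from the $i$th law to $Q_0$ is thus $O(i^{-2})$.

By Kakutani's theorem [19], products of equivalent laws with summable squared Hellinger distances are equivalent. Both data laws are therefore equivalent to $Q_0^{\mathbb N}$. An estimator cannot have different almost sure limits under them. ∎

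## VIII. Conclusions

Under Assumptions III.1–III.3, the maximal Koopman-invariant subspace of a polynomial dictionary can be identified at the optimal rate $N^{-1/2}$ without knowing the noise distribution. Three consecutive snapshots suffice for this rate to hold uniformly on every regular class, and two do not.

For exact data, [1, Theorem V.8] remains more general in its dictionaries and sampling. Section VII shows that Theorem V.2 cannot hold in that generality. We have not shown that Assumption III.3 is necessary. It also remains open whether pairs allow the rate $N^{-1/2}$ at each fixed model, and whether an efficient algorithm attains the uniform bound of Theorem VI.2.

## Appendix

**Lemma A.1** *(Truncated Pseudo-Inverses):* Consider linear maps from a Euclidean space to a Hilbert space. Let $A_N\to A$ with $\operatorname{rank}A_N=\operatorname{rank}A$. Let $\|\hat A_N-A_N\|=O(\varepsilon_N)$, where $\varepsilon_N=o(\sigma_N)$ and $\sigma_N\to0$. Obtain $\tilde A_N$ from $\hat A_N$ by zeroing the singular values not exceeding $\sigma_N$. Then eventually $\operatorname{rank}\tilde A_N=\operatorname{rank}A$, and
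$$\|\tilde A_N^\dagger-A_N^\dagger\|+\|\operatorname{null}(\tilde A_N)-\operatorname{null}(A_N)\|=O(\varepsilon_N).$$

*Proof:* By Weyl's inequality, the first $\operatorname{rank}A$ singular values of $A_N$ and $\hat A_N$ stay away from zero. The remaining ones of $\hat A_N$ are $O(\varepsilon_N)$, so eventually exactly these are removed. Hence $\|\tilde A_N-A_N\|=O(\varepsilon_N)$ and both pseudo-inverses are bounded. The claim follows from the inequality
$$\|X^\dagger-Y^\dagger\|\le3\max(\|X^\dagger\|,\|Y^\dagger\|)^2\,\|X-Y\|$$
of [20], applied within the finite-dimensional sum of the two ranges. ∎

**Lemma A.2** *(Averages of the Noise):* Under Assumption III.1, the quantity $\varepsilon_N=\|\hat H_N-H_{\mu_N}\|+\|\hat J_N-J_{\mu_N}\|$ satisfies $\mathbb E\varepsilon_N^2=O(1/N)$ and, almost surely, $\varepsilon_N=o(N^{-1/2}\log N)$.

*Proof:* Condition on the states and fix a basis element of $\mathcal W$. Each of the two errors is an average of centered Hilbert-valued variables $X_i$. Their second moments are uniformly bounded, because $\mathcal M$ is compact and $\nu$ has a moment of order $4k$.

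Within each residue class modulo 3, the $X_i$ are independent. This gives the first claim. Within each class, the partial sums of $X_i/(\sqrt i\log(i+1))$ also form an $L^2$-bounded martingale, which converges almost surely. Kronecker's lemma gives the second claim. ∎

**Lemma A.3** *(Stability at Constant Dimension):* On a regular class, $K$ is bounded. Moreover, let $P'$ be an orthogonal projector of rank $\dim\mathcal C$, and let $K'=P'K'P'$ range over a bounded set. Then, uniformly over the class,
$$\|P-P'\|+\|K-K'\|=O(\eta),\qquad\eta=\Big\|\int[D\circ T,\ D]^T\big((D\circ T)P'-DK'\big)d\mu\Big\| .$$

*Proof:* Define the EDMD matrix and its residual matrix by
$$A=\Big(\int D^TD\,d\mu\Big)^{-1}\int D^T(D\circ T)\,d\mu,\qquad R=\int(D\circ T)^T(D\circ T-DA)\,d\mu .$$
Both are continuous on the class, hence bounded. We have $v^TRv=\int((D\circ T)v-DAv)^2d\mu$ and $R=R^T$. So $Rv=0$ exactly when $(Dv)\circ T=DAv$ on $\mathcal M$.

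It follows that $K=AP$ and that $\mathcal C$ is the largest $A$-invariant subspace of $\ker R$. By the Cayley–Hamilton theorem, $\mathcal C$ is the kernel of the observability matrix $\mathcal O$ obtained by stacking $R,RA,\dots,RA^{N_d-1}$. This matrix is continuous and has constant rank on a compact class, so $\mathcal O^\dagger$ is bounded.

The definition of $\eta$ gives $AP'=P'K'+O(\eta)$ and then $RP'=O(\eta)$. By induction, $RA^lP'=O(\eta)$ for $l<N_d$. Hence $(I-P)P'=\mathcal O^\dagger\mathcal OP'=O(\eta)$. Orthogonal projectors of equal rank satisfy $\|P-P'\|=\|(I-P)P'\|$. Finally, $K-K'=A(P-P')+O(\eta)$. ∎
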